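# Affine-Invariant Semigroup Kernels on Finite Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The two basic semigroup kernels on $\mathbb R^d$ are both affine invariant. The entropy kernel is positive definite at every power but needs densities. The inverse generalized variance is defined on finite sets, but only some of its powers are positive definite. We show that this second limitation cannot be avoided. Every continuous affine-invariant semigroup kernel on finite sets has a scaling exponent, and the possible exponents are exactly $\{0,1,\dots,d-1\}\cup(d-1,\infty)$. This extends Gindikin's theorem from the determinant of the covariance to arbitrary functions of a point cloud. We also determine all such kernels with exponent outside $(d-1,d)$: they are marginal likelihoods of location–scatter models, fitted either to the cloud or to its projections. Inside that interval other kernels exist.

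## 1 Introduction

Consider objects described by finite lists of points of $\mathbb R^d$, such as images described by their black pixels. Cuturi and Vert [1] compare two lists through the concentration of their merger, and obtain positive definite (p.d.) kernels of the form $\varphi(\frac{\mu+\mu'}2)$, where $\mu$ and $\mu'$ are the measures that represent the lists. Their two examples, developed with Fukumizu in [2], are $\varphi=e^{-th(\mu)}$, with $h$ the differential entropy, and $\varphi=|\Sigma_\mu|^{-t/2}$, with $|\Sigma_\mu|$ the determinant of the covariance. Once normalized, neither depends on the choice of affine coordinates.

The first is p.d. for all $t>0$, but the points must be smoothed before it can be evaluated, and smoothing with a fixed window breaks the invariance. The second needs no smoothing, but it is p.d. only when $t$ lies in the *Wallach set*
$$W_d=\{0,1,\dots,d-1\}\cup(d-1,\infty).$$
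This is Gindikin's theorem [3, 4], brought to kernel design by Sra [5]. Admissible powers have since been studied for other polynomials by Scott and Sokal [6] and Wei [7], and for $p$-adic lattices by Neretin [8]. Other kernels built from the covariance appear in [9]. These results start from a given function, or class of functions, of a finite-dimensional statistic.

We ask instead whether *any* affine-invariant measure of concentration, however it depends on the points, combines the advantages of the two examples. The question has a practical side, since [1] recommends a small exponent to avoid diagonally dominant Gram matrices. The answer is negative in a precise sense: no kernel achieves an exponent that the covariance determinant does not already achieve. To our knowledge this question has not been considered before.

We first attach an exponent to every invariant kernel (Section 2) and represent the kernel by a measure on functions (Section 3). A packing argument on that measure shows that the exponent lies in $W_d$ (Section 4). Its equality case leads to the classification (Section 5), which we then illustrate with examples (Section 6).

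## 2 The exponent of an invariant kernel

A *cloud* is a measure $\mu=\frac1n\sum_{i=1}^n\delta_{x_i}$, with $n$ arbitrary and repetitions allowed, whose support lies in no hyperplane. A *simplex* is a set of $d+1$ affinely independent points. We write $\mu_\Delta$ for the uniform measure on a finite set $\Delta$, $\mu[f]=\int f\,d\mu$, and $A\mu$ for the image of $\mu$ under an invertible affine map $A$.

A *merger function* is a function $\varphi>0$ on clouds, continuous in $(x_1,\dots,x_n)$ for each $n$, such that $\varphi(\frac{\mu+\mu'}2)$ is a p.d. kernel. Its normalized kernel is
$$k(\mu,\mu')=\frac{\varphi(\frac{\mu+\mu'}2)}{\sqrt{\varphi(\mu)\varphi(\mu')}}.$$
Multiplying $\varphi$ by $e^{-\mu[a]}$, for a continuous function $a$, gives a merger function with the same $k$.

**Proposition 1.** *If $k(A\mu,A\mu')=k(\mu,\mu')$ for all $A,\mu,\mu'$, then after such a multiplication there is a real $t$ with*
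$$\varphi(A\mu)=|\det A|^{-t}\varphi(\mu)\quad\text{for all }A,\mu.\tag{1}$$

We call $t$ the *exponent*. By (1) and continuity, $k(\mu,\lambda\mu)\sim C\lambda^{dt/2}$ when $\mu$ is shrunk by a factor $\lambda\to0$. Thus $t$ depends only on $k$ and measures its decay away from the diagonal. Since $k\le1$, we have $t\ge0$.

*Proof of Proposition 1.* The function $\ell_A(\mu)=\log\varphi(A\mu)-\log\varphi(\mu)$ preserves midpoints, hence rational convex combinations. Fix a cloud $\mu_0$ and put $c_A(x)=2\ell_A(\frac{\mu_0+\delta_x}2)-\ell_A(\mu_0)$. Then $\ell_A(\mu)=\mu[c_A]$, the function $c_A(x)$ is jointly continuous, and $c_{AB}=c_A\circ B+c_B$.

On linear maps, $A\mapsto c_A(0)$ is a continuous homomorphism into $\mathbb R$, so it equals $-t\log|\det A|$ for some $t$. Let $T_x$ be the translation by $x$ and $a(x)=c_{T_x}(0)$. If $A_0$ is the linear part of $A$, then $AT_x=T_{Ax}A_0$, whence $c_A(x)+a(x)=a(Ax)-t\log|\det A|$. So $\varphi e^{-\mu[a]}$ satisfies (1). $\square$

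Every $t\in W_d$ occurs, by a classical construction [4]. For $t=0$ take a constant. For $t>0$ let $r=t$ if $t\le d-1$ and $r=d$ otherwise. On the set $\mathcal M$ of surjective affine maps $B:x\mapsto Mx+b$ from $\mathbb R^d$ to $\mathbb R^r$, define
$$m_t(dB)=dM\,db\quad(t\le d-1),\qquad m_t(dB)=|\det M|^{t-d}\,dM\,db\quad(t>d-1).$$
Then $m_t(\mathcal B\circ A)=|\det A|^t\,m_t(\mathcal B)$ for Borel sets $\mathcal B$, and
$$\int \exp\Big(-\sum_x\mu(x)|Bx|^2\Big)\,m_t(dB)=C\,|\Sigma_\mu|^{-t/2}.$$
The constant is finite because $|\det M|^{t-d}$ is locally integrable for $t>d-1$. The integrand is p.d. for each $B$, so this is a merger function of exponent $t$.

## 3 Spectral measures of merger functions

The integral representations of [10] and [1] for bounded functions on a semigroup do not apply here, since $\varphi$ is unbounded and defined only at total mass one. We use a homogeneous measure instead, an idea taken from de Haan's representation of max-stable processes [11] and Le Cam's conical measures [12].

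Let $\Omega$ be the Polish space of Borel functions $g:\mathbb R^d\to[0,\infty)$ modulo null sets, with local convergence in measure. We let $g(x)$ be the approximate limit of $g$ at $x$, or $0$ if there is no finite one. This evaluation is jointly Borel and commutes with affine maps. Put
$$\bar g=\frac g{1+g},\qquad g^\mu=\prod_x g(x)^{\mu(x)}\quad(0^0=1).$$
A measure $\nu$ is *homogeneous* if $\nu(s\mathcal B)=\nu(\mathcal B)/s$ for all $s>0$.

**Proposition 2.** *Let $\varphi$ be a translation-invariant merger function. There is a unique $\sigma$-finite homogeneous measure $\nu$ on $\Omega\setminus\{0\}$ such that $\varphi(\mu)=\nu\{g:g^\mu>1\}$ for every cloud. Moreover:*

(a) *if (1) holds for a given $A$, then $\nu(\mathcal B\circ A)=|\det A|^t\nu(\mathcal B)$;*

(b) *$x\mapsto g(x)$ is continuous in measure on sets of finite $\nu$-measure, and almost every $g$ is positive on some rational simplex;*

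(c) *$\nu\{g:\int_Q\bar g\ge\varepsilon\}<\infty$ for every bounded box $Q$ and $\varepsilon>0$.*

*Proof.* **Finite sets.** Let $\Delta\subset F$ be finite sets lying in no hyperplane, and let $D$ be the set of clouds with $\Delta\subset\operatorname{supp}\mu\subset F$. We claim that every p.d. function $\psi\ge0$ on $D$ equals $\int g^\mu\,dP$ for a unique finite measure $P$ on $\{g\in[0,\infty)^F:g^{\mu_\Delta}=1\}$.

By Cauchy–Schwarz $\psi$ is midpoint convex. It is therefore convex over $\mathbb Q$, and extends continuously to all strictly positive weights on $F$. A continuous function on an open convex set with $\psi(\frac{a+b}2)$ p.d. is the Laplace transform of a unique positive measure [13, 14]. This gives a representation, with $g>0$, valid when $\operatorname{supp}\mu=F$.

To reach the faces we use induction on $|F\setminus\Delta|$. Fix $e\in\Delta$. For $x\in F\setminus\Delta$ put $\mu^\varepsilon=\mu+\varepsilon(\delta_x-\delta_e)$ and $U_x\psi(\mu)=\lim_{\varepsilon\downarrow0}\psi(\mu^\varepsilon)$, with $\varepsilon$ rational. The limit exists by convexity, and equals $\psi(\mu)$ if $\mu(x)>0$. If $v$ is a feature map of $\psi$, then
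$$\langle v(\mu^\varepsilon),v(\mu'^{\,\varepsilon'})\rangle\to U_x\psi\big(\tfrac{\mu+\mu'}2\big)$$
as $\varepsilon,\varepsilon'\to0$, not both zero. Hence $v(\mu^\varepsilon)$ has a limit $v^+(\mu)$, and $v^+$ and $v-v^+$ are feature maps of $U_x\psi$ and $\psi-U_x\psi$. The latter function vanishes when $\mu(x)>0$, so by induction it has a representation with $g(x)=0$.

Apply the operators $U_x$ successively, for all $x\in F\setminus\Delta$. What remains is an iterated limit of values of $\psi$ at clouds of full support. It equals the Laplace integral above, by dominated convergence on $\{g(x)\ge g(e)\}$ and monotone convergence on the complement. This proves existence. Uniqueness follows from that of Laplace transforms, by descending induction on the set $\{g>0\}$.

**Gluing.** For $\psi=\varphi$ these measures are consistent in $F$. They define a finite measure $P_\Delta$ on $[0,\infty)^{\mathbb R^d}$. Let $\nu_\Delta$ be the image of $s^{-2}ds\otimes P_\Delta$ under $(s,g)\mapsto sg$. Then $\nu_\Delta\{g^\mu>1\}=\varphi(\mu)$ whenever $\operatorname{supp}\mu\supset\Delta$. By uniqueness, for $\Delta\subset\Delta'$ the restriction of $\nu_\Delta$ to $\{g>0\text{ on }\Delta'\}$ is $\nu_{\Delta'}$.

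The identity
$$\int g(x)^{1/4}g(y)^{1/4}\,dP_\Delta=\varphi\big(\tfrac12\mu_\Delta+\tfrac14\delta_x+\tfrac14\delta_y\big)$$
shows that $x\mapsto g(x)^{1/4}$ is continuous in $L^2(P_\Delta)$. In particular $P_\Delta$-almost every $g$ is positive on a rational simplex. Gluing over the countably many rational simplices gives one $\sigma$-finite measure $\nu$ whose restriction to $\{g>0\text{ on }\Delta\}$ is $\nu_\Delta$ for every $\Delta$. It satisfies (b), and it satisfies (a) by uniqueness on each of these sets.

**Passing to $\Omega$.** A process continuous in measure has a jointly measurable modification. By Fubini its class in $\Omega$ commutes almost everywhere with scalars and with each $A$ in (a). Its approximate limit at $x$ equals $g(x)$ almost everywhere. This holds for almost every $x$ by Lebesgue's theorem, and then for every $x$ by translation invariance. So the image of $\nu$ on $\Omega$ has the stated properties.

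For uniqueness, the first step determines the finite-dimensional marginals of each $P_\Delta$, and these determine $P_\Delta$ on $\Omega$ by Fubini. Every $g\ne0$ is positive on a set of simplices of positive Lebesgue measure, so the $P_\Delta$ determine $\nu$.

For (c), $\int_Q\bar g\ge\varepsilon$ implies $|\{g>\eta\}\cap Q|\ge\eta$ for some $\eta=\eta(Q,\varepsilon)>0$. For a small $\eta'$ depending only on $Q$ and $\eta$, we then have $g^{\mu_\Delta}>\eta$ for a set of measure at least $\eta^{d+1}/2$ of simplices $\Delta\subset Q$ with volume at least $\eta'$. On such simplices $\nu\{g^{\mu_\Delta}>\eta\}=\varphi(\mu_\Delta)/\eta$ is bounded. Markov's inequality concludes. $\square$

We keep the notation $P_\Delta$ on $\Omega$. By (b), a property invariant under scalars holds $\nu$-almost everywhere once it holds $P_\Delta$-almost everywhere for every simplex $\Delta$. From now on $c=1/(d+1)$.

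**Lemma 1.** *If $\varphi$ has exponent $t$ and $\Delta$ is a simplex, then $\int g(y)^c\,dP_\Delta\le C_\Delta(1+|y|)^{-t}$ for all $y$.*

*Proof.* The integral is $\varphi(\mu)$ with $\mu=(1-c)\mu_\Delta+c\delta_y$. For bounded $y$ use continuity. The barycentric coordinates of $y$ sum to one, so for large $y$ two of them, $\alpha_i$ and $\alpha_j$, have size of order $|y|$.

Let $\mu_i$ be obtained from $\mu$ by moving the mass of vertex $i$ to vertex $j$, and $\mu_j$ by the opposite move. Then $\mu=(\mu_i+\mu_j)/2$. Also $\mu_i$ is the image of a fixed cloud under a map of determinant $\alpha_i$, and likewise for $\mu_j$. Hence $\varphi(\mu)^2\le\varphi(\mu_i)\varphi(\mu_j)\le C|\alpha_i\alpha_j|^{-t}$. $\square$

## 4 Shears and the gaps in the exponent

We can now state the main result.

**Theorem 1.** *There is a merger function of exponent $t$ on $\mathbb R^d$ if and only if $t\in W_d$. Those of exponent $0$ are constant.*

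**Corollary.** *Let $d\ge2$, and let $H$ be a continuous function on clouds whose Jensen difference $H(\frac{\mu+\mu'}2)-\frac{H(\mu)+H(\mu')}2$ is affine invariant. If this difference is a squared Hilbert distance, it is identically zero.*

Indeed, $e^{-sH}$ is then a merger function for every $s>0$ [10, Theorem 3.2.2], and its exponent is proportional to $s$. So the Jensen–Shannon divergence has no invariant counterpart of this kind on finite sets. The corollary is in the spirit of Kazhdan's property (T) [15], which we do not use.

The idea of the proof is easiest to see in the plane. Stretching a set of functions by a factor $R$ multiplies its mass by $R^{-t}$. Unless the functions are constant, this can be done in about $R$ directions with disjoint results, all lying in one set of finite mass. Hence $t\ge1$. The disjointness comes from a wandering set, in the sense of ergodic theory [16], for the group of shears.

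Write $x=(z,u)\in\mathbb R^{d-1}\times\mathbb R$, and call $g(\cdot,0)$ the *trace* of $g$. Let $\Gamma$ be the group generated by the translations, the shears $n_S(z,u)=(z+uS,u)$ and the maps $a_R(z,u)=(z,u/R)$, $R>0$.

**Lemma 2.** *Let $\nu$ be a $\sigma$-finite measure on $\Omega$ satisfying (c), and (a) for all $A\in\Gamma$. Let $K\subset\mathbb R^{d-1}$ be a subspace of dimension $r\ge0$. Suppose that, on a set of positive measure, the trace is nonzero and is invariant along no line of $K$. Then $t\ge r$. If $t=r$, then on a set of positive measure $g$ is invariant along a line of $K\oplus\mathbb Re_d$.*

Here nonvanishing and invariance are understood modulo Lebesgue null sets.

*Proof.* Write $f=\bar g(\cdot,0)$ and
$$\omega_j(g,\rho)=\int_{-1}^1\!\int_{|z|\le j}|\bar g(z,\rho u)-f(z)|\,dz\,du,\qquad
\theta_L(g,w)=\int_0^1\!\int_{|z|\le L}|f(z+uw)-f(z)|\,dz\,du.$$
For each $g$, almost every height is a Lebesgue point of the $L^1(|z|\le j)$-valued map $u\mapsto\bar g(\cdot,u)$. By Fubini and translation invariance, height $0$ is one for almost every $g$. That is, $\omega_j(g,\rho)\to0$ as $\rho\to0$.

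The function $\theta_L(g,w)$ is continuous in $w$ and increasing in $L$. It is positive for some $L$ unless $f$ is invariant along $\mathbb Rw$. By compactness of the unit sphere of $K$ and Egorov's theorem, there are $L\in\mathbb N$, $\varepsilon>0$ and a set $\mathcal G$ with $0<\nu(\mathcal G)<\infty$ on which

- $\int_{|z|\le L}f\ge3\varepsilon$;
- $\theta_L(g,w)\ge3\varepsilon$ for all unit vectors $w\in K$;
- each $\omega_j(g,\rho)$ tends to $0$ uniformly as $\rho\to0$.

Choose $\delta>0$ such that $\omega_{L+1}(g,\rho)\le\varepsilon$ on $\mathcal G$ for all $\rho\le\delta$.

**The set $\mathcal G$ is wandering.** Suppose $g$ and $g'=g\circ n_S$ both lie in $\mathcal G$, with $S\in K$ and $|S|\ge1/\delta$. They have the same trace. Put $\rho=1/|S|$ and $w=\rho S$, so that
$$\bar g'(z,\rho u)=\bar g(z+uw,\rho u).$$
In $L^1(|z|\le L,\ 0\le u\le1)$ the left side is within $\varepsilon$ of $f(z)$, and the right side is within $\varepsilon$ of $f(z+uw)$. Thus $\theta_L(g,w)\le2\varepsilon$, a contradiction.

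**Packing.** For an integer $R\ge1/\delta$, choose a $1/\delta$-separated set of at least $c'R^r$ vectors $S\in K$ with $|S|\le R$, where $c'>0$ does not depend on $R$. The sets $\mathcal G\circ n_S\circ a_R$ are pairwise disjoint. By (a), their union $\mathcal H_R$ satisfies
$$\nu(\mathcal H_R)\ge c'R^{r-t}\nu(\mathcal G).$$
Each $h\in\mathcal H_R$ has the form
$$h(z,u)=g(z+uT,\ u/R),\qquad g\in\mathcal G,\ T\in K,\ |T|\le1.\tag{2}$$
Consequently $\int_0^1\int_{|z|\le L+1}\bar h\ge2\varepsilon$. By (c), all the sets $\mathcal H_R$ lie in one set of finite measure. Letting $R\to\infty$ gives $t\ge r$.

**Equality.** If $t=r$, the measures $\nu(\mathcal H_R)$ are bounded below. So a set of positive measure of functions $h$ belongs to infinitely many $\mathcal H_R$. For such an $h$, pass to a subsequence along which the vectors $T_R$ in (2) converge to some $T$. On $\{|z|\le j,\ |u|\le j\}$, the function $\bar h(z-uT_R,u)$ is within $j\sup_{\mathcal G}\omega_j(\cdot,j/R)\to0$ in $L^1$ of a function of $z$ alone. So $\bar h(z-uT,u)$ does not depend on $u$, and $h$ is invariant along $(-T,1)$. $\square$

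Let $V_g$ be the largest subspace along which $g$ is invariant. The sets $\{g:\dim V_g\ge j\}$ are closed in $\Omega$.

*Proof of Theorem 1.* Existence and $t\ge0$ were shown in Section 2. Let $\varphi$ have exponent $t$, let $1\le r\le d-1$, and suppose $t>r-1$. We show that $t\ge r$.

Take $K\subset\mathbb R^{d-1}$ of dimension $r$, and put $Q_{j,L}=\{z:|z|\le L,\ \operatorname{dist}(z,K)\le j\}$. By Lemma 1,
$$\int\!\!\int_{Q_{j,L}}g(z,0)^c\,dz\,dP_\Delta\le C\int_{Q_{j,L}}(1+|z|)^{-t}dz=o(L).$$
By Fatou's lemma, $\liminf_L L^{-1}\int_{Q_{j,L}}g(z,0)^c\,dz=0$ for all $j$, almost everywhere. A nonzero trace invariant along a line of $K$ would give linear growth for large $j$. So almost no nonzero trace is invariant along a line of $K$.

Any nonzero translation-invariant measure on $\Omega\setminus\{0\}$ charges the functions with nonzero trace, by Fubini. Lemma 2 therefore gives $t\ge r$. This excludes every interval $(r-1,r)$ and proves $t\in W_d$.

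We next show that
$$t=r\in\{0,\dots,d-1\}\quad\Longrightarrow\quad\dim V_g\ge d-r\ \text{ almost everywhere.}\tag{3}$$
Otherwise restrict $\nu$ to the invariant set $\{\dim V_g<d-r\}$. Lemma 2 applies to the restriction, with $K=0$ if $r=0$. So with positive measure $V_g$ meets a fixed subspace of dimension $r+1$ nontrivially. But the restriction is rotation invariant, and a random rotation of a subspace of dimension less than $d-r$ almost surely meets that subspace only at $0$. This contradiction proves (3).

For $t=0$, (3) says that almost every $g$ is constant, so $\varphi$ is constant. $\square$

## 5 Integral representation of invariant kernels

The construction of Section 2 works with any profile in place of the Gaussian. Outside one interval, it produces every invariant kernel.

**Theorem 2.** *Let $t\in\{1,\dots,d-1\}\cup[d,\infty)$ and $r=\min(t,d)$. The merger functions of exponent $t$ are exactly the everywhere finite functions*
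$$\varphi(\mu)=\int\Pi(dp)\int_{\mathcal M}\prod_x p(Bx)^{\mu(x)}\,m_t(dB),\tag{4}$$
*where $\Pi$ is a nonzero $\sigma$-finite measure on nonzero functions $p:\mathbb R^r\to[0,\infty)$.*

For $t\ge d$, the inner integral has the form of the marginal likelihood of a sample of total weight $t$ in a location–scatter model with Jeffreys' prior. The Bayesian construction in [1, Theorem 2] is thus the only one available, once non-exponential shapes are allowed. For $t<d$ the kernel must be *sliced*: it is an average of kernels computed on $t$-dimensional projections.

**Lemma 3.** *For $t$ and $r$ as in Theorem 2, almost every $g$ has $\dim V_g=d-r$, and $g^c$ is integrable on $\mathbb R^d/V_g$.*

*Proof.* For $t>d$, integrate Lemma 1 over $y$. For $t=r<d$, Lemma 1 and Fatou give
$$\liminf_R R^{r-d}\int_{|y|\le R}g^c<\infty.$$
Together with (3), this yields both claims.

For $t=d$, Lemma 1 fails by a logarithm and we use mass transport. Suppose the invariant set $\{\int g^c=\infty\}$ has positive measure, and restrict $\nu$ to it. Let $\Delta=\{0,e_1,\dots,e_d\}$. For $y_d\ne0$, let $A_y$ be the linear map that fixes $e_1,\dots,e_{d-1}$ and sends $e_d$ to $y$.

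If $g(0)>0$, put $E=\{g>g(0)/2\}$. Let $Y(g)$ be the set of $y$ such that $E$ contains $A_y\Delta$ and at least half the volume of its convex hull. If $g(0)=0$, let $Y(g)$ be empty. Then $Y(s\,g\circ A_y)=A_y^{-1}Y(g)$ for $s>0$. Put $\mathcal Y=\{g:e_d\in Y(g)\}$.

We first check that $\nu(\mathcal Y)>0$ and that $0<|Y(g)|<\infty$ almost everywhere on $\mathcal Y$.

- By (b) and the definition of $g(0)$, for small $\varepsilon$ we have $g(\varepsilon\,\cdot)\in\mathcal Y$ on a set of positive measure. By (a), $\nu(\mathcal Y)>0$.
- By Fubini, $\nu\{y\in Y(g),\ |Y(g)|=0\}=0$ for almost every $y$. By (a) this holds for $y=e_d$.
- Let $Z=\{y:|y_d|\le|y|^{1/2}\}$. By Lemma 1, $\int_Zg^c$ and $\int g^c(1+|y|)^{-1/4}dy$ are finite almost everywhere. So $|E\cap Z|<\infty$ and $|E\cap\{|y|\le R\}|=O(R^{1/4})$. A point $y\in Y(g)\setminus Z$ forces $E$ to have volume at least $|y|^{1/2}/(2\,d!)$ in the ball of radius $|y|$. Hence $Y(g)\setminus Z$ is bounded, and $|Y(g)|<\infty$.

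Let $w(g)=1/|Y(g)|$ when $g\in\mathcal Y$ and $0<|Y(g)|<\infty$, and $w(g)=0$ otherwise. Then $w$ is invariant under scalars, and $\int w(g\circ A_y)\,dy/|y_d|\le1$. Write $A_y^{-1}=A_{y^*}$, so that $dy^*=|y_d|^{-d-1}dy$. Using (a) with $t=d$, and then homogeneity,
$$\begin{aligned}
\varphi(\mu_\Delta)&\ge\iint \mathbf 1\{g^{\mu_\Delta}>1\}\,w(g\circ A_y)\,\frac{dy}{|y_d|}\,d\nu\\
&=\iint w(g)\,\mathbf 1\{(g\circ A_{y^*})^{\mu_\Delta}>1\}\,dy^*\,d\nu
=\int w(g)\int\Big(\frac{g(y^*)}{g(e_d)}\Big)^c dy^*\,dP_\Delta .
\end{aligned}$$
The last expression is infinite, a contradiction. $\square$

*Proof of Theorem 2.* Given $g$, draw $y_0,\dots,y_r$ independently in $\mathbb R^d/V_g$ with density proportional to $g^c$. Let $B\in\mathcal M$ be the map that factors through this quotient and sends $y_0,\dots,y_r$ to $0,e_1,\dots,e_r$. Put $s=g(y_0)$ and define $p$ by $g=s\,p\circ B$.

This lifts $\nu$ to a $\sigma$-finite measure $\tilde\nu$ on triples $(p,s,B)$. Replacing $g$ by $\lambda\,g\circ A$ replaces the triple, in law, by $(p,\lambda s,BA)$. These transformations fix $p$ and act transitively on $(0,\infty)\times\mathcal M$. They multiply both $\tilde\nu$ and $s^{-2}ds\otimes m_t$ by $\lambda^{-1}|\det A|^t$.

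Disintegrate $\tilde\nu$ over $p$. For almost every $p$, the conditional measure obeys the same rule for almost every $(\lambda,A)$. It then obeys it for all $(\lambda,A)$, since a conull subgroup is the whole group. A quasi-invariant measure on a homogeneous space is equivalent to Lebesgue measure. Its density with respect to $s^{-2}ds\otimes m_t$ is invariant, hence constant. So $\tilde\nu=\Pi\otimes s^{-2}ds\otimes m_t$, and integrating $\mathbf 1\{s\,(p\circ B)^\mu>1\}$ gives (4).

Conversely, a finite function (4) is p.d. and satisfies (1). It is positive, because a set of maps $B$ of positive measure sends $\mu$ into $\{p>0\}$ near a density point of that set.

For continuity, let a list converge. The integrands converge locally in measure, by continuity of translations in $b$. For a cloud carried by a simplex, the integrals converge by (1), so the integrands converge in $L^1$ by Scheffé's lemma. A general list, with its weights, is a convex combination of weighted affinely independent sublists of length $d+1$. Its integrand is a weighted geometric mean of theirs, hence dominated by their sum. So the integrals converge. $\square$

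## 6 Examples

**Maximum likelihood kernels.** Take any family of densities closed under affine maps for which $H(\mu)=-\sup_p\mu[\log p]$ is finite and continuous on clouds. For exponential families, $e^{-2\beta H}$ gives the kernel $k_\beta$ of [1, Eq. (2)]. Its exponent is $2\beta$, so by Theorem 1 it can be p.d. only if $2\beta\in W_d$, whatever the family.

Gaussian laws give back the necessity part of Gindikin's theorem. The same restriction holds for log-concave laws, where $H$ is finite and continuous by [17]. It also holds for uniform laws on convex bodies, where $e^H$ is the volume of the convex hull. We do not claim that the condition is sufficient for these families.

**A kernel of least exponent.** Take $t=1$ and $p=\mathbf 1_{[0,1]}$ in (4). If $C$ is the convex hull of the cloud, we get
$$\varphi(\mu)=\frac{1}{d+1}\operatorname{vol}\big((C-C)^\circ\big),$$
where $^\circ$ denotes the polar body. For $d\ge2$, no nonconstant invariant kernel decays more slowly off the diagonal.

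**The interval $(d-1,d)$.** Formula (4) fails for every $t$ in this interval when $d\ge2$. Let $a=\operatorname{diag}(2,\frac12,1,\dots,1)$, $Q=[1,2)^d$ and $E=\bigcup_{n\in\mathbb Z}a^nQ$. The map $B\mapsto aB$ preserves $m_t$. Choose a fundamental domain $\mathcal D$ for it, and set
$$\varphi(\mu)=m_t\{B\in\mathcal D:B(\operatorname{supp}\mu)\subset E\}.$$
This function is positive and p.d. It does not depend on $\mathcal D$, so it satisfies (1). On the standard simplex it equals
$$\int_{Q\times E^d}|\det(y_1-y_0,\dots,y_d-y_0)|^{-s}\,dy,\qquad s=d-t\in(0,1).$$
Write $y_i=a^{n_i}q_i$ with $q_i\in Q$ and $n_0=0$. The determinant is affine in each coordinate of the $q_i$, and one of its coefficients is $\pm2^{\max n_i-\min n_i}$. Apply $\int_1^2|\alpha x+\gamma|^{-s}dx\le C\max(|\alpha|,|\gamma|)^{-s}$ in each variable. This bounds the contribution of $(n_1,\dots,n_d)$ by $C\,2^{-s(\max n_i-\min n_i)}$, which is summable. So $\varphi$ is finite, and it is continuous by the argument of Theorem 2.

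Its spectral measure is carried by multiples of the functions $\mathbf 1_E\circ B$. By uniqueness in Proposition 2, a representation (4) could use only such profiles $p$. For them the integral over $\mathcal M$ is infinite, being a sum over infinitely many fundamental domains.

**Strokes and surfaces.** One might hope to recover small exponents by enlarging the components without giving them volume. Fix $1\le m\le d-1$. Replace points by uniform measures on $m$-dimensional parallelepipeds, and define merger functions in the same way, continuous in the vertices and depending only on the resulting measure.

**Proposition 3.** *If such a function satisfies (1), then $t=0$ or $t\ge1$.*

*Proof.* Let $\sigma$ be uniform on the unit cube of the first $m$ axes. The linear parts of $\Gamma$ fix $\sigma$. So $\tilde\varphi(\mu)=\varphi(\mu*\sigma)$ is a merger function on clouds that satisfies (1) for $A\in\Gamma$. Apply Lemma 2 to its spectral measure with $K=\mathbb Re_1$. Either $t\ge1$, or almost every trace is invariant along $e_1$.

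In the second case almost every $g$ is invariant along $e_1$, by Fubini and translation invariance. Then $\tilde\varphi(\mu)$ depends only on the projection of $\mu$ along $e_1$. Let $A$ double the first coordinate. We have
$$A(\mu*\sigma)=A\mu*\tfrac12(\delta_0+\delta_{e_1})*\sigma,$$
and the cloud $A\mu*\frac12(\delta_0+\delta_{e_1})$ has the same projection as $\mu$. So $2^{-t}=1$ and $t=0$. $\square$

For $m=d$ the entropy kernel attains every $t>0$. Arbitrarily small positive exponents therefore exist exactly when the components have full dimension. For $d\ge3$ and $1\le m\le d-1$, we have not determined whether the remaining gaps of $W_d$ persist.

## References

[1] M. Cuturi and J.-P. Vert. Semigroup kernels on finite sets. In *Advances in Neural Information Processing Systems 17*, pages 329–336, 2005.

[2] M. Cuturi, K. Fukumizu, and J.-P. Vert. Semigroup kernels on measures. *Journal of Machine Learning Research*, 6:1169–1198, 2005.

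[3] S. G. Gindikin. Invariant generalized functions in homogeneous domains. *Functional Analysis and Its Applications*, 9:50–52, 1975.

[4] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[5] S. Sra. Positive definite matrices and the S-divergence. *Proceedings of the American Mathematical Society*, 144:2787–2797, 2016.

[6] A. D. Scott and A. D. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Mathematica*, 213:323–392, 2014.

[7] D. Wei. Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592, 2026.

[8] Yu. A. Neretin. Beta-function of Bruhat–Tits buildings and deformation of $L^2$ on the space of lattices. arXiv:math/0306079, 2003.

[9] M. Cuturi. Kernels for measures defined on the Gram matrix of their support. arXiv:0909.0991, 2009.

[10] C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

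[11] L. de Haan. A spectral representation for max-stable processes. *Annals of Probability*, 12:1194–1204, 1984.

[12] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[13] A. Devinatz. The representation of functions as Laplace–Stieltjes integrals. *Duke Mathematical Journal*, 22:185–191, 1955.

[14] D. S. Shucker. Extensions and generalizations of a theorem of Widder and of the theory of symmetric local semigroups. *Journal of Functional Analysis*, 58:291–309, 1984.

[15] B. Bekka, P. de la Harpe, and A. Valette. *Kazhdan's Property (T)*. Cambridge University Press, 2008.

[16] J. Aaronson. *An Introduction to Infinite Ergodic Theory*. American Mathematical Society, 1997.

[17] L. Dümbgen, R. Samworth, and D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Annals of Statistics*, 39:702–730, 2011.
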